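# Outrunning the Audit: Sharp Limits on Forecasting the Best-of-$N$ Attack Surface

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety audit tests $P$ prompts with $n$ augmentations each and $m$ completions per augmentation. An attacker then uses $N$ augmentations and $M$ completions. We determine how well the attack's success rate can be forecast from the audit's binary verdicts when the laws of prompts and augmentations are arbitrary. The results hold as $P\to\infty$, on grids with $n\gg\log P$ and $m\gg\log(Pn)$. For $N\ge n$ and $M\ge m$, the minimax absolute error collapses onto one function of $(nm/NM)\log P$: the error of the best band-limited approximation of a Gaussian. For all $(N,M)$ we characterize when the error vanishes, and for $n,m\ge\sqrt P$ we find its exact exponent. The main tool is a random censoring rule that turns two budgets into one. We also determine what a Gaussian barrier buys. Suppose that $M\le m$, $n\ge\sqrt P$, and the log jailbreak rate has an independent Gaussian component of known width $\sigma$. Then the error jumps from $0$ to $1/2$ at $\log(N/n)\sim\frac2\pi\sigma\sqrt{\log P}$.

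## 1 Introduction

Best-of-$N$ jailbreaking perturbs a refused prompt until some completion is unsafe (Hughes et al., 2024). A defender can rarely match the attacker's budget on every prompt, so the risk has to be extrapolated. Biroli (2026) studies the two-budget attack surface, with $N$ augmentations and $M$ completions of each. He fits a five-parameter trap model at $N\le100$ and predicts measurements up to $N=10^4$.

This paper asks how much of such a forecast is determined by the data, and how much by the assumed law. Define the extrapolation factor

$$\kappa=\max(1,N/n)\,\max(1,M/m).\tag{1}$$

We prove that, for $N\ge n$ and under the grid condition (4) below, the best worst-case error of any forecast is

$$\mathcal A\Big(2\sqrt{\log P/\kappa}\Big)+o(1),\qquad 
\mathcal A(\tau)=\inf_{c\in L^1[0,\tau]}\ \sup_{x\in\mathbb R}\Big|e^{-x^2}-\int_0^\tau c(\omega)\cos(\omega x)\,d\omega\Big|.\tag{2}$$

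The function $\mathcal A$ decreases from $1/2$ to $0$. Each prompt carries an entire unknown distribution over augmentations, and the attack depends nonlinearly on it. Even so, extrapolating in both budgets is asymptotically exactly as hard as extrapolating a single budget by the product of the two ratios.

We then keep one ingredient of the trap model, a Gaussian component in the barrier, and leave the rest arbitrary. On grids of side at least $\sqrt P$, the horizon of the affected budget grows from a factor of order $\log P$ to a factor $\exp[(\frac2\pi+o(1))\sigma\sqrt{\log P}]$.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the reduction and the theorems, and Section 5 draws their consequences. The remaining proofs are in Apps. A–D.

## 2 Background and related work

*Best-of-$N$ forecasts.* Existing forecasts fit a power law (Hughes et al., 2024), a Beta law for per-prompt rates (Feng et al., 2026), or Gaussian barriers (Biroli, 2026). Singh and Singh (2026) show that fixed-size counts only partially identify larger budgets. The closest work is *Statistical Limits and Adaptive Estimation of pass@$N$* (2026). It finds the order of the forecasting horizon for one budget, using polynomials of degree about $\min(n,\sqrt{n\log P})$, and covers adaptive audits. We treat nested budgets and obtain the limiting error itself, which to our knowledge is new even for one budget.

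*Unseen species.* One-budget extrapolation is closely related to the problem of Good and Toulmin (1956). Orlitsky, Suresh and Wu (2016) established its logarithmic horizon, and Polyanskiy and Wu (2019) found its error exponent. The one-budget exponent in Theorem 2 is the analogue of theirs, and the use of Bessel and Laguerre functions comes from this literature. Lower bounds by approximation duality follow the approach of Wu and Yang (2019). The correspondence between mixed and compound Poisson laws is classical (Steutel and van Harn, 2004). We have not seen the censoring identity of Lemma 1 used before.

*Analytic continuation.* Potential theory is a standard tool for extrapolating entire functions from noisy values (Batenkov, Demanet and Mhaskar, 2019). The map in App. D comes from the hodograph method for free boundaries, familiar from Saffman and Taylor (1958).

## 3 The forecasting model

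We keep the sampling structure of the trap model and drop its distributional assumptions.

- **Prompts.** Prompt $b$ carries a probability law $\mu_b$ on $[0,1]$. The $\mu_b$ are independent draws from an unknown law $\Pi$.
- **Augmentations.** Given $\mu_b$, the probabilities $p_{b,a}$ are independent draws from $\mu_b$.
- **Completions.** Given $p_{b,a}$, each completion is independently unsafe with probability $p_{b,a}$.
- **Audit.** We observe the verdicts on a $P\times n\times m$ grid.

With $Q_b(M)=\int(1-p)^M\,d\mu_b(p)=e^{-R_b(M)}$, the attack failure rate and its minimax forecasting error are

$$\mathrm{AFR}(N,M)=\mathbb E\,Q_b(M)^N,\qquad 
\mathrm{Err}=\inf_{\hat S}\sup_\Pi\ \mathbb E\,\big|\hat S-\mathrm{AFR}(N,M)\big|.\tag{3}$$

Estimators may be randomized. The constant forecast $1/2$ shows that $\mathrm{Err}\le1/2$.

All limits are taken as $P\to\infty$, and $n,m,N,M$ may depend on $P$. The **grid condition** constrains only the budgets being extrapolated:

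$$\frac n{\log P}\to\infty\ \text{ if }N>n,\qquad \frac m{\log(Pn)}\to\infty\ \text{ if }M>m.\tag{4}$$

## 4 Forecasting horizons

### 4.1 Two budgets reduce to one

Adding up a prompt's unsafe completions loses track of how they cluster within augmentations. Counting only the successful augmentations loses the completion budget. The right statistic lies between the two: cap each augmentation's count at an independent geometric variable, then add.

Call a count *mixed Poisson with intensity $\Lambda$* if it has the law of $\mathrm{Poi}(\Lambda)$ for a random $\Lambda\ge0$.

**Lemma 1 (geometric censoring).** *Let $s,t>1$ and $r=(t-1)/(st-1)$. Let $X_1,X_2,\dots$ be i.i.d. mixed Poisson with intensity $\lambda$. Independently, let $G_1,G_2,\dots$ be i.i.d. with $\Pr(G_a>j)=r^j$ for $j\ge0$, and let $n_0\sim\mathrm{Poi}(n')$. Then*

$$K=\sum_{a=1}^{n_0}\min(X_a,G_a)$$

*is mixed Poisson with an intensity $\Lambda$ satisfying*

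$$\mathbb E\,e^{-st\Lambda}=\exp\big[-sn'(1-\mathbb Ee^{-t\lambda})\big].\tag{5}$$

*Proof.* Put $T=1-r+rw$. For $w\in[0,1]$ and an integer $k\ge0$,

$$1-\mathbb E(1-w)^{\min(k,G)}=w\sum_{j<k}r^j(1-w)^j=\frac wT\big[1-(1-T)^k\big].$$

Hence

$$\mathbb E(1-w)^K=\exp\Big[-n'\frac wT(1-\mathbb Ee^{-T\lambda})\Big].\tag{6}$$

Let $\xi$ be exponential with rate $1-r$, independent of $\lambda$. Let $\Lambda$ be the sum of $\mathrm{Poi}(n'/r)$ independent copies of $r\min(\lambda,\xi)$. For every $w\ge0$,

$$1-\mathbb Ee^{-wr\min(\lambda,\xi)}=wr\,\mathbb E\int_0^\lambda e^{-Tx}dx=\frac{wr}T(1-\mathbb Ee^{-T\lambda}).$$

So $\mathbb Ee^{-w\Lambda}$ equals the right side of (6) for all $w\ge0$. Comparing generating functions on $[0,1]$ shows that $K$ has the law of $\mathrm{Poi}(\Lambda)$. At $w=st$ we have $T=t$, which gives (5). ∎

The right side of (5) is the failure rate of a Poisson-sized attack with $s$ times as many augmentations and $t$ times as many completions. The left side is a one-budget extrapolation by the factor $st$.

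### 4.2 Scaling collapse

**Theorem 1.** *Assume (4) and $N\ge n$. Then*

$$\mathrm{Err}-\mathcal A\Big(2\sqrt{\log P/\kappa}\Big)\to0.$$

The next theorem covers the whole surface. Put $P_*=P\max(1,n/N)$.

**Theorem 2.** *Assume (4). Then $\mathrm{Err}\to0$ if and only if $\kappa=o(\log P_*)$. In that case, if each audit size constrained by (4) is also at least $\sqrt P$, then*

$$-\log\mathrm{Err}\sim\min\Big(\frac{\log P_*}{\kappa},\ \frac{\log P}2\Big).$$

The output of Lemma 1 has the same form as its input, so the lemma can be iterated. Consider attacks with $d$ nested stages, such as paraphrase, augmentation and completion. Each node has a latent state, the states of its children are i.i.d. given that state, and the leaves carry verdicts.

**Corollary.** *Fix $d$. Suppose the audit and attack branch $n_i$ and $N_i>n_i$ times at stage $i$, with $n_i/\log(Pn_1\cdots n_{i-1})\to\infty$ for every $i$. Then the conclusion of Theorem 1 holds with $\kappa=\prod_iN_i/n_i$.*

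### 4.3 Gaussian barriers

Fix a known $\sigma>0$ and let $Z_b$ be standard Gaussian. We restrict the supremum in (3) to one of two classes.

- **Gaussian effective barrier.** At the target $M$, the rate $R_b(M)$ has the law of $e^{\sigma Z_b}X_b$, where $X_b\in[0,\infty]$ is arbitrary and independent of $Z_b$. Biroli's log-normal approximation is the case of constant $X_b$.
- **Gaussian bottleneck.** We have $p_{b,a}=1-\exp(-e^{\sigma Z_b}X_{b,a})$, where the $X_{b,a}\in[0,\infty]$ are drawn from an arbitrary random law independent of $Z_b$. This retains the entropic bottleneck of the trap model, with its clamp $\min(1,x)$ replaced by $1-e^{-x}$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and put $H=\frac2\pi\sigma\sqrt{\log P}$.*

*(a) Let $N\ge n\ge\sqrt P$ and $M\le m$. With a Gaussian effective barrier,*

- *$\mathrm{Err}\to0$ if $\log(N/n)\le(1-\varepsilon)H$;*
- *$\mathrm{Err}\to1/2$ if $\log(N/n)\ge(1+\varepsilon)H$.*

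*(b) Let $N\ge n\ge\sqrt P$ and $M\ge m\ge\sqrt P$. With a Gaussian bottleneck,*

- *$\mathrm{Err}\to0$ if $\log(M/m)\le(1-\varepsilon)H$ and $N=o(n\log P)$;*
- *$\mathrm{Err}\to1/2$ if $\log(M/m)\ge(1+\varepsilon)H$;*
- *$\mathrm{Err}\to0$ is impossible unless $N=o(n\log P)$.*

## 5 Safety consequences

**How to spend an audit.** In the setting of Theorem 1, doubling $n$ (while $n\le N$) has the same effect as squaring the number of prompts. If both budgets are extrapolated, only the product $nm$ matters. Once $m\ge M$, further completions do not reduce the limiting error.

**Adaptive audits.** For $N\ge n$ and $M>m$, the lower bound in Theorem 1 holds for every adaptive audit of $P$ prompts with at most $nm$ completions each. For $N>n$ and $M\le m$, it holds for every such audit with at most $n$ augmentations per prompt, even with unlimited completions (App. C).

**What the fitted law contributes.** Biroli's extrapolation has $P=400$ and $\kappa=100$. The asymptotic formula then gives $\mathcal A(0.49)>1/4$. This worst-case value does not contradict the accuracy observed in that experiment. It indicates that such accuracy depends on properties of the tested models. Theorem 3 separates two candidate properties: a Gaussian effective barrier extends the horizon in $N$, whereas a Gaussian bottleneck extends its order only in $M$.

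## 6 Conclusion

Under the grid condition, forecasting a nested attack reduces to forecasting a single count. This gives the horizon on the whole surface and the limiting error for $N\ge n$. On the grids of Theorem 3, a Gaussian component extends the horizon by a factor larger than any power of $\log P$ but smaller than any power of $P$.

### Ethics statement

*Limitations.* The results are asymptotic and concern worst-case absolute error from binary verdicts. Convergence may be slow at $P=400$. We do not treat grids that violate (4), and for $N<n$ we do not determine the limiting error when it is nonzero. Iterative attacks are outside the model.

*Ethical concerns.* The paper studies the reliability of safety evaluations and introduces no attack.

## References

- D. Batenkov, L. Demanet and H. Mhaskar (2019). Stable soft extrapolation of entire functions. *Inverse Problems* 35.
- M. Biroli (2026). Escaping Alignment: A Physical Trap Model of Best-of-$N$ Jailbreaking. arXiv:2609.32116.
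- M. Feng et al. (2026). Statistical Estimation of Adversarial Risk in Large Language Models under Best-of-N Sampling. arXiv:2601.22636.
- I. J. Good and G. H. Toulmin (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.
- J. Hughes et al. (2024). Best-of-N Jailbreaking. arXiv:2412.03556.
- A. Orlitsky, A. T. Suresh and Y. Wu (2016). Optimal prediction of the number of unseen species. *PNAS* 113.
- Y. Polyanskiy and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- P. G. Saffman and G. I. Taylor (1958). The penetration of a fluid into a porous medium or Hele-Shaw cell containing a more viscous liquid. *Proc. R. Soc. A* 245.
- P. Singh and P. Singh (2026). What Fixed-Rollout pass@k Evaluations Can Identify. arXiv:2609.09245.
- *Statistical Limits and Adaptive Estimation of pass@$N$* (2026). arXiv:2612.08876.
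- F. W. Steutel and K. van Harn (2004). *Infinite Divisibility of Probability Distributions on the Real Line*. Dekker.
- G. Szegő (1975). *Orthogonal Polynomials*, 4th ed. AMS.
- Y. Wu and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

## A The scaling function

A *test function with gap $\tau$* is a function $\rho=\operatorname{Re}\rho_0$ with $\|\rho\|_1=1$, where $\rho_0$ is Schwartz with frequencies in $[\tau,\infty)$. In particular, $\int\rho=0$.

**Lemma 2.** *The function $\mathcal A$ is continuous and nonincreasing on $(0,\infty)$, with $\mathcal A(0^+)=1/2$ and*

$$c\,e^{-(\tau+2)^2/4}\le\mathcal A(\tau)\le e^{-\tau^2/4}$$

*for an absolute $c>0$. For all $\tau,\varepsilon>0$, some test function with gap $\tau$ has $\int e^{-x^2}\rho\ge\mathcal A(\tau)-\varepsilon$.*

*Proof.* Monotonicity is immediate, and rescaling $x$ gives continuity. Truncating $e^{-x^2}=\pi^{-1/2}\int_0^\infty e^{-\omega^2/4}\cos(\omega x)\,d\omega$ gives $\mathcal A(\tau)\le\operatorname{erfc}(\tau/2)\le e^{-\tau^2/4}$.

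By Hahn–Banach in $C_0(\mathbb R)$, $\mathcal A(\tau)$ is the maximum of $\int e^{-x^2}d\rho$ over even signed measures of norm at most $1$ whose Fourier transform vanishes on $[-\tau,\tau]$. Such measures have total mass zero, so $\mathcal A\le1/2$.

An approximant $f$ in (2) is even and obeys Bernstein's inequality $\|f''\|_\infty\le\tau^2\|f\|_\infty$. Comparing $f(0)$ with $f(x)$ for nearly optimal $f$ gives

$$2\mathcal A(\tau)\ge1-e^{-x^2}-\tfrac34\tau^2x^2\quad\text{for all }x.$$

This proves $\mathcal A(0^+)=1/2$. With $x^2=1.7$ it also gives $\mathcal A(0.49)>1/4$.

Fix an even Schwartz function $\chi$ with $\chi(0)=1$ whose Fourier transform is nonnegative and supported in $[-1,1]$. Then $|\chi|\le1$. By Parseval, the test function

$$\rho\propto\chi(x)\cos((\tau+1)x)\quad\text{satisfies}\quad\int e^{-x^2}\rho\ge c\,e^{-(\tau+2)^2/4}.\tag{7}$$

This proves the lower bound on $\mathcal A$.

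For the last claim, take an optimal measure for a slightly larger gap. Multiply it by $\chi(\eta x)$ with $\eta$ small, convolve with a narrow smooth probability density, and normalize. The result is a real Schwartz function with no frequencies in $(-\tau,\tau)$ and the required integral. Its positive-frequency part is Schwartz as well. ∎

## B The estimator

This appendix proves the upper bounds in Theorems 1 and 2 and the Corollary. Put $\ell=\log P_*$ and $\tau=2\sqrt{\ell/\kappa}$. By passing to subsequences, here and in App. C, we may assume that $\tau\to\tau_0\in[0,\infty]$ and that the signs of $N-n$ and $M-m$ are constant. If $N\le n$ and $M\le m$, an empirical average has error at most $P^{-1/2}$, so we exclude this case.

**Reduction to one count.** Let $n'=(1-\eta)n$ and $m'=(1-\eta)m$. If $N>n$, use $\mathrm{Poi}(n')$ augmentations of each prompt. If $M>m$, use $\mathrm{Poi}(m')$ completions of each augmentation, so that its unsafe count $X_a$ is $\mathrm{Poi}(m'p_{b,a})$.

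We have $\Pr(\mathrm{Poi}((1-\eta)k)>k)\le e^{-\eta^2k/2}$. By (4), we can therefore let $\eta\to0$ so slowly that all draws fit in the grid with probability at least $1-2/P$. If they do not fit, output $1/2$. We clip all forecasts to $[0,1]$, so analyzing the unrestricted draws changes the error by at most $2/P$.

Define a count $K$ and a factor $\kappa'\sim\kappa$ as follows.

| Case | Count $K$ | $\kappa'$ |
|---|---|---|
| $N>n,\ M>m$ | Lemma 1 with $s=N/n'$, $t=M/m'$ | $st$ |
| $N>n,\ M\le m$ | augmentations that succeed within $M$ completions | $N/n'$ |
| $N\le n,\ M>m$ | $X_1+\dots+X_N$ | $M/m'$ |

In the last case each prompt supplies $\lfloor n/N\rfloor$ conditionally independent copies of $K$. In every case there are at least $P_*/2$ counts in total, and $K$ is mixed Poisson given the prompt.

Its intensity $\Lambda$ satisfies

$$\big|\mathbb Ee^{-\kappa'\Lambda}-\mathrm{AFR}(N,M)\big|\le2\Delta,\qquad\Delta=\frac{\mathbf 1\{N>n\}}N+\frac{\mathbf 1\{M>m\}}M.\tag{8}$$

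Indeed, $\mathbb Ee^{-\kappa'\Lambda}$ is obtained from the AFR by replacing $(1-u)^k$ with $e^{-ku}$ at each extrapolated stage. For $u\in[0,1]$,

$$0\le e^{-ku}-(1-u)^k\le ku^2e^{-ku}\le(1-e^{-ku})/k.$$

Each replacement thus changes a success probability by a factor of at most $1+1/k$. The maps $1-(1-u)^k$ and $1-e^{-ku}$ are increasing, concave and zero at $0$, so they do not enlarge relative errors. This proves (8).

**Estimating a band-limited function.** For the Laguerre polynomials $L_k(y)=\sum_j\binom kj(-y)^j/j!$, termwise summation gives

$$\mathbb E\,L_{\mathrm{Poi}(\lambda)}(y)=J_0(2\sqrt{y\lambda}).$$

Also, $|L_k(y)|\le e^{y/2}$ for $y\ge0$ (Szegő, 1975, (7.21.3)). For a finite signed measure $\nu$ with compact support in $[0,\infty)$, set

$$f(x)=\int J_0(ux)\,d\nu(u),\qquad g(k)=\int L_k(\kappa'u^2/4)\,d\nu(u).$$

Given the prompt, $g(K)$ and $f(\sqrt{\kappa'\Lambda})$ have the same mean. Our forecast is the average of $g(K)$ over all counts. Splitting its variance into the parts between and within prompts gives

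$$\mathrm{Err}\le\|f-e^{-x^2}\|_\infty+\frac{\|f\|_\infty}{\sqrt P}+\frac{\sqrt2\,\|g\|_\infty}{\sqrt{P_*}}+2\Delta+\frac2P.\tag{9}$$

**The case $0<\tau_0<\infty$.** Fix $\tau'<\tau_0$. Choose $c\in C_c^1(0,\tau')$ such that $f=\int c(\omega)\cos(\omega x)\,d\omega$ is within $\mathcal A(\tau')+\varepsilon$ of $e^{-x^2}$. Integration by parts and the identity $\sin z/z=\int_0^{\pi/2}J_0(z\sin\theta)\sin\theta\,d\theta$ give

$$f(x)=-\int_0^{\tau'}\!\int_0^{\pi/2}\omega c'(\omega)J_0(\omega x\sin\theta)\sin\theta\,d\theta\,d\omega.$$

So $\nu$ is a fixed measure on $[0,\tau']$, and $\|g\|_\infty\le Ce^{\kappa'\tau'^2/8}=o(\sqrt{P_*})$. By (9) and continuity, $\limsup\mathrm{Err}\le\mathcal A(\tau_0)$. When $\tau_0=0$, the constant forecast suffices.

**The case $\tau_0=\infty$.** Truncate the identity $e^{-x^2}=\int_0^\infty J_0(2x\sqrt v)e^{-v}dv$ at a level $V$:

$$f_V(x)=\int_0^VJ_0(2x\sqrt v)e^{-v}dv,\qquad g_V(k)=\int_0^VL_k(\kappa'v)e^{-v}dv.\tag{10}$$

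Then $|f_V|\le1$ and $|f_V-e^{-x^2}|\le e^{-V}$. Take $V=\min(\ell/\kappa',\frac12\log P)$, so that $\|g_V\|_\infty\le Ve^{\ell/2-V}$. Now (9) gives

$$\mathrm{Err}\le C(1+V)e^{-V}+2\Delta\to0.$$

Under the size assumption of Theorem 2 we have $\Delta\le2P^{-1/2}\le2e^{-V}$. This gives the upper bound on the error with the stated exponent.

**More stages.** Use Poisson numbers of children at every stage and apply Lemma 1 from the leaves upward. At each step, $t$ is the product of the ratios below that stage. The relative-error argument gives (8) with error $O(\sum_i1/N_i)$, and the rest is unchanged. ∎

## C Indistinguishable models

We use Le Cam's bound. If two models have failure rates differing by $\gamma$, and their audits are at total variation distance $v$, then $\mathrm{Err}\ge\gamma(1-v)/2$.

**Lemma 3.** *Let $q_+,q_-,q_0$ be laws on a countable set with $|q_+-q_-|\le\delta q_0+r$, where $r\ge0$. For $\eta\in(0,1)$, the mixtures $\tilde q_\pm=(1-\eta)q_\pm+\eta q_0$ satisfy*

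$$\sum\big(\sqrt{\tilde q_+}-\sqrt{\tilde q_-}\big)^2\le2\delta^2/\eta+2\|r\|_1.$$

*Proof.* Each term is at most $(\tilde q_+-\tilde q_-)^2/(\tilde q_++\tilde q_-)$. This is at most $2\delta^2q_0/\eta$ where $r\le\delta q_0$, and at most $2r$ elsewhere. ∎

Squared Hellinger distance is subadditive over products. So if $k(\delta^2+\|r\|_1)\to0$, we can let $\eta\to0$ while the $k$-fold products of the two mixtures have total variation distance $o(1)$.

**One budget.** Let $B'=\kappa B$ with $B'\to\infty$. We observe a $\mathrm{Bin}(B,p)$ count with $p$ random, and want $\mathbb E(1-p)^{B'}$.

Fix $\varepsilon>0$ and a test function $\rho=\operatorname{Re}\rho_0$ with gap $\tau'\ge(1+\varepsilon)\tau$. We use a fixed test function when $\tau_0<\infty$. When $\tau_0=\infty$, we use (7) with gap $(1+\varepsilon)\tau$. In both cases, $\int(1+|x|^j)|\rho_0|$ stays bounded for each $j$.

Draw $x$ from one of the two probability densities $2\max(\pm\rho,0)$ and set $p=\sin^2(x/\sqrt{B'})$. Since $|\cos^2u-e^{-u^2}|\le Cu^4$, the two targets differ by

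$$2\int e^{-x^2}\rho+O(1/B').\tag{11}$$

Let $q_\pm$ be the two laws of the count. For $|g|\le1$, the mean of $g(\text{count})$ given $x$ extends to an entire function $F$. The identity $|\sin z|^2+|\cos z|^2=\cosh(2\operatorname{Im}z)$ gives

$$|F(x+iy)|\le\cosh^B(2y/\sqrt{B'})\le e^{2y^2/\kappa}.$$

The function $e^{-i\tau'x}\rho_0$ has nonnegative frequencies, so its extension to the upper half-plane is a Poisson integral. Hence $\|\rho_0(\cdot+iy)\|_1\le e^{-\tau'y}\|\rho_0\|_1$. Shifting the contour of $\int F\rho_0$ to height $y=\kappa\tau'/4$ yields

$$\|q_+-q_-\|_1\le Ce^{-\kappa\tau'^2/8}\le CP_*^{-(1+\varepsilon)^2/2}.\tag{12}$$

Let $L=\lceil P_*^{\varepsilon/2}\rceil$. Given $x$, the count has mean at most $x^2$. A Chernoff bound and the moment bounds on $\rho$ give

$$q_\pm(k\ge L)\le2^{-L}+\Pr(x^2>L/6)=o(1/P_*).$$

Let $q_0$ be the count law when $p$ is uniform on $[0,p_0]$, where $p_0=\min(1,2L/(B+1))$. For $k<L$ and $k\le B$,

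$$q_0(k)=\frac{\Pr(\mathrm{Bin}(B+1,p_0)>k)}{(B+1)p_0}\ge\frac1{4L}.$$

Lemma 3 therefore applies with $\delta=4L\|q_+-q_-\|_1=o(P_*^{-1/2})$ and $\|r\|_1=o(1/P_*)$. We obtain two laws $\pi_\pm$ of $p$ whose counts are at squared Hellinger distance $o(1/P_*)$. Their targets differ by $1-o(1)$ times (11).

**Embedding in the attack surface.** There are three cases.

1. *$N\ge n$ and $M>m$.* Take $\mu_b=\delta_p$ with $p\sim\pi_\pm$. Here $B=nm$ and $B'=NM$.
2. *$N>n$ and $M\le m$.* Take $\mu_b=(1-p)\delta_0+p\delta_1$ with $p\sim\pi_\pm$. Here $B=n$ and $B'=N$.
3. *$N<n$ and $M>m$.* Give every prompt the law $(1-\frac1{2N})\delta_0+\frac1{2N}\pi_\pm$. Here $B=m$ and $B'=M$.

In cases 1 and 2, the $P$ counts are sufficient statistics and the AFR is the one-budget target. The adaptive audits of Section 5 see only part of the same $B$ trials per prompt, so they are covered too. Case 1 also gives the lower bound in the Corollary, with $B=\prod n_i$ and $B'=\prod N_i$.

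In case 3, the audit consists of $Pn$ independent counts. By convexity, each is at squared Hellinger distance $o(1/(NP_*))=o(1/(Pn))$. If $S$ is the one-budget target, the AFR is $(1-\frac{1-S}{2N})^N$. Its derivative in $S$ is at least $1/4$.

Le Cam's bound now gives

$$\mathrm{Err}\ge(\theta-o(1))\int e^{-x^2}\rho-O(1/B'),\tag{13}$$

with $\theta=1$ in cases 1 and 2, and $\theta=1/4$ in case 3. If $\tau_0<\infty$, Lemma 2 gives $\liminf\mathrm{Err}\ge\theta\mathcal A(\tau_0^+)>0$. This completes Theorem 1, the Corollary and the equivalence in Theorem 2.

For the exponent, taking $\mu_b\in\{\delta_0,\delta_1\}$ reduces the problem to estimating a Bernoulli mean, so $\mathrm{Err}\ge cP^{-1/2}$ always. When $B'\ge\sqrt P$, this absorbs the last term of (13). By (7),

$$\mathrm{Err}\ge c'\max\big(P^{-1/2},\ e^{-((1+\varepsilon)\tau+2)^2/4}\big).$$

Letting $\varepsilon\to0$ completes Theorem 2. ∎

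## D Gaussian barriers

Let $\phi$ be the standard Gaussian density and $x_+=\max(x,0)$. One analytic map gives both sides of the threshold.

**Lemma 4.** *For each $\varepsilon\in(0,1)$ there are $c,W>0$ such that the following hold for every $Y>0$ and every entire function $F$.*

*(i) Suppose that $|F(x+iy)|\le e^{y^2/2}$ everywhere and $|F|\le e^{-Y^2/2}$ on $[-WY,0]$. Then $|F(x)|\le e^{-cY^2}$ for $0\le x\le(1-\varepsilon)2Y/\pi$.*

*(ii) Suppose that $|F(x+iy)|\le e^{(Y^2+y^2-x_+^2)/2}$ everywhere and $|F|\le1$ on $\mathbb R$. Then $|F(x)|\le e^{-cY^2}$ for $x\ge(1+\varepsilon)2Y/\pi$.*

*Proof.* On $\operatorname{Re}w>0$, define

$$z(w)=\frac2\pi\Big(Y-w\arctan\frac Yw\Big).$$

Its boundary values are

$$z(iy)=\begin{cases}\frac2\pi\big(Y-y\operatorname{artanh}(y/Y)\big)-iy,&|y|<Y,\\[2pt] \frac2\pi\big(Y-y\operatorname{artanh}(Y/y)\big)<0,&|y|>Y.\end{cases}$$

The logarithmic singularities at $\pm iY$ have real coefficients, and $z(w)=O(|w|^{-2})$ at infinity. Thus $\operatorname{Im}z$ is bounded. For real $w>0$, put $\theta=\arctan(Y/w)$. Then

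$$z'(w)=-\tfrac2\pi(\theta-\sin\theta\cos\theta)\in(-1,0).$$

So $z(w)$ decreases from $2Y/\pi$ to $0$, while $w+z(w)$ increases from $2Y/\pi$ to $\infty$.

Let $u$ be the Poisson integral of the boundary values $y^2/2$ on $|y|<Y$ and $-Y^2/2$ on $|y|>Y$. For real $w>0$, direct integration gives

$$u(w)=\frac{wz(w)}2-\frac{Y^2}\pi\arctan\frac wY,\qquad u(0^+)=0,\qquad u'(w)=wz'(w).$$

Both $z/Y$ and $u/Y^2$ depend only on $w/Y$.

(i) The function $F\circ z$ is bounded and analytic. Its logarithmic modulus is at most the boundary values of $u$, except where $z(iy)<-WY$. There it exceeds them by at most $Y^2/2$. This exceptional set has the form $Y<|y|<(1+\eta_W)Y$, with $\eta_W\to0$ as $W\to\infty$. Its harmonic measure from any real $w>0$ is at most $\eta_W$. Hence

$$\log|F(z(w))|\le u(w)+\eta_WY^2/2.$$

If $z(w)\le(1-\varepsilon)2Y/\pi$, then $w/Y$ is bounded below. Since $u'<0$, we get $u(w)\le-2cY^2$ for some $c(\varepsilon)>0$. Taking $W$ large proves (i), with $x=0$ following by continuity.

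(ii) The function $G(w)=F(w+z(w))e^{w^2/2}$ is analytic. It is bounded on bounded sets because $\operatorname{Im}z$ is bounded. It is bounded near infinity by the growth hypothesis and $z=O(|w|^{-2})$.

On the boundary, $w+z(w)$ is real for $|y|<Y$, so $\log|G|\le-y^2/2$ there. For $|y|>Y$ its imaginary part is $y$, so $\log|G|\le Y^2/2$. Therefore $\log|G|\le-u$, that is,

$$\log|F(w+z(w))|\le-w^2/2-u(w)\qquad(w>0).$$

The right side vanishes at $0$ and has derivative $-w(1+z'(w))<0$. Scaling gives (ii). ∎

**Upper bounds in Theorem 3.** In case (a), let

$$h(x)=\mathbb E\exp\big(-ne^{\sigma x}R_b(M)\big).$$

At $x=\sigma^{-1}\log(j/n)$ this is $\mathrm{AFR}(j,M)$. For integers $j\le n$, it is the mean of an observable indicator.

In case (b), set $\kappa'=2N/n$ and choose $V\to\infty$ with $V\kappa'=o(\log P)$. With $f_V$ from (10), let

$$h(x)=\mathbb E\,f_V\Big(\sqrt{N\,[1-Q_b(me^{\sigma x})]}\Big).$$

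At $x=\sigma^{-1}\log(M/m)$ this is within $e^{-V}+1/N$ of the target. At $x=\sigma^{-1}\log(j/m)$, for integers $j\le m$, it equals $\mathbb Eg_V(K_j)$. Here $K_j$ counts how many of $\mathrm{Poi}(n/2)$ augmentations succeed within $j$ completions. These draws fit in the grid with probability $1-o(1)$, and $\|g_V\|_\infty\le e^{V\kappa'/2}=P^{o(1)}$.

In both cases $x$ enters only through $x+Z_b$. Thus $h=\psi*\phi$ for some $|\psi|\le1$. It follows that $h$ is entire, $|h(x+iy)|\le e^{y^2/2}$, and $|h''|\le1$ on $\mathbb R$.

The relevant audit size is at least $\sqrt P$. So at most $P$ observable points suffice to span $[-\log P/(5\sigma),0]$ with spacing $O(P^{-1/4})$. By Hoeffding's inequality, with probability $1-o(1)$ the empirical means at all these points are within a known tolerance $P^{-1/2+o(1)}$ of $h$.

Choose any $\hat h=\hat\psi*\phi$ with $|\hat\psi|\le1$ that fits the data to this tolerance. Linear interpolation gives $|\hat h-h|\le P^{-1/2+o(1)}$ on the whole interval. Apply Lemma 4(i) to $(\hat h-h)/2$, with parameter $\varepsilon/2$ and $Y=(1-\varepsilon/2)\sqrt{\log P}$. At the target point, $|\hat h-h|\to0$. Output $\hat h$ at that point, clipped to $[0,1]$, or $1/2$ if the procedure fails.

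**Lower bounds in Theorem 3.** Let $E\in(-\infty,\infty]$ be independent of $Z$, and define $R$ by $BR=e^{-\sigma(E-Z)}$.

- In case (a), take $\mu_b=e^{-R}\delta_0+(1-e^{-R})\delta_1$, with $B=n$ and $B'=N$.
- In case (b), take $\mu_b=\delta_{1-e^{-R}}$, with $B=nm$ and $B'=NM$.

Every law of $E$ gives a model in the required class, with target $\mathbb Ee^{-B'R}$. The sufficient count is $\mathrm{Bin}(B,1-e^{-R})$. It can be simulated by throwing $\mathrm{Poi}(BR)$ balls into $B$ boxes and counting the occupied boxes. It therefore suffices to treat Poisson counts with intensity $\lambda=e^{-\sigma v}$, where $v=E-Z$.

Choose $\varepsilon_0>0$ with $(1+\varepsilon_0)^2<1+\varepsilon$. Put $Y=(1+\varepsilon_0)\sqrt{\log P}$ and $x_1=(1+\varepsilon_0)2Y/\pi$. Let $\eta=e^{-cY^2}$, with $c$ from Lemma 4 at parameter $\varepsilon_0$.

*Step 1: cancel the Gaussian tail.* For continuous functions on $(-\infty,0]$, define

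$$\|h\|_*=\sum_{j\ge0}\sup_{[-j-1,-j]}|h|.$$

For an absolute constant $C_0$, we have $2\|\phi(\cdot-x-iy)\|_*\le C_0e^{(y^2-x_+^2)/2}$.

Take any real linear functional of norm at most $1$, extend it complex-linearly, and let $F(\zeta)$ be its value on $\phi(\cdot-\zeta)$. After division by $\max(\sup_{\mathbb R}|F|,\,C_0e^{-Y^2/2})$, this entire function satisfies the hypotheses of Lemma 4(ii). Hence

$$F(x_1)-\eta\sup_{\mathbb R}|F|\le C_0e^{-Y^2/2}.$$

By Hahn–Banach, the supremum of the left side over functionals is the distance from $\phi(\cdot-x_1)$ to the convex set $\{\nu'*\phi:\|\nu'\|\le\eta\}$. So there is a signed measure $\nu=\delta_{x_1}-\nu'$ with

$$\|\nu'\|\le\eta,\qquad\|\nu*\phi\|_*\le\delta:=2C_0e^{-Y^2/2}=o(P^{-1/2}).$$

*Step 2: cancel the small counts.* Let $J=\lceil\log P\rceil$, $d_k=2\log J/(\sigma k)$ and $D=\sum_{k=1}^Jd_k=O(\log^2J)$. Let $\beta$ be the convolution of $\delta_D$ with the $J$ measures $\delta_0-J^{-2}\delta_{-d_k}$. Then $\beta$ is supported on $[0,D]$, and

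$$\|\beta-\delta_D\|=O(1/J),\qquad\int e^{-k\sigma v}\,d\beta(v)=0\quad(1\le k\le J).$$

Write $\beta*\nu=\delta_{x_1+D}+\nu_+-\nu_-$, where $\nu_\pm\ge0$ have mass $o(1)$. Define two laws of $E$ by

$$\pi_+=\frac{\delta_{x_1+D}+\nu_+}{1+\|\nu_+\|},\qquad\pi_-=\frac{\nu_-+(1+\|\nu_+\|-\|\nu_-\|)\,\delta_\infty}{1+\|\nu_+\|}.$$

Above the threshold, $\sigma^{-1}\log(B'/B)-x_1-D\to\infty$. The failure rate therefore tends to $0$ under $\pi_+$ and to $1$ under $\pi_-$.

*Step 3: compare the audits.* Split $\nu*\phi=h_-+h_+$ into its restrictions to $v\le0$ and $v>0$. On nonzero counts, the difference $q_+-q_-$ of the two count laws is the Poisson mixture generated by $\beta*h_-+\beta*h_+$, divided by $1+\|\nu_+\|$.

The signed density $\beta*h_+$ has bounded norm, is supported where $\lambda\le1$, and annihilates $\lambda,\dots,\lambda^J$. Expand $e^{-\lambda}\lambda^k/k!$ in powers of $\lambda$. The total contribution of $\beta*h_+$ to counts $k\ge1$ is then at most

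$$C\sum_{j>J}2^j/j!=o(1/P).$$

For the other term, let $s_j=\sup_{[-j-1,-j]}|h_-|$. Then $|h_-|\le\phi(1)^{-1}\sum_js_j\,\phi(\cdot+j)$ and $\sum_js_j\le\delta$. So $|\beta*h_-|\le C\delta\,(\pi_0*\phi)$ for some probability law $\pi_0$.

Let $q_0$ be the count law for $E\sim(\pi_0+\delta_\infty)/2$. Then $q_0(0)\ge1/2$, and the difference $q_+-q_-$ at count $0$ is minus the sum of the other differences. Hence, at all counts,

$$|q_+-q_-|\le C\delta q_0+r,\qquad\|r\|_1=o(1/P).$$

Lemma 3 gives two admissible models whose audits are at total variation distance $o(1)$ and whose failure rates differ by $1-o(1)$. Thus $\mathrm{Err}\to1/2$.

Finally, the Gaussian bottleneck class contains every model with $\mu_b$ supported on $\{0,1\}$, by taking $X_{b,a}\in\{0,\infty\}$. In these models $m$ and $M$ play no role. Case 2 of App. C, with $\kappa=N/n$, shows that $\mathrm{Err}\to0$ requires $N=o(n\log P)$. ∎
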